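# A Short Convergence Proof for Adaptive Nonoverlapping Helmholtz Preconditioners with Small Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Sarkis, Li, and Zhang introduced nonoverlapping spectral additive Schwarz (NOSAS) preconditioners for the Helmholtz equation. For conforming finite elements and small spectral thresholds, they bounded the norm and the field of values of the preconditioned matrix. We give a shorter proof. Their first preconditioner, with threshold $\eta$, is the exact inverse of a matrix within $2\eta$ of the Helmholtz matrix, measured in the energy norm. If the discrete inf-sup constant $\gamma$ exceeds $2\eta$, one application of the inf-sup condition gives both well-posedness and the bounds. No stability analysis of the interface problem is needed. The argument also improves the lower bound on the field of values to $\gamma/(\gamma+2\eta)$ and extends its range from $4\eta<\gamma$ to $2\eta<\gamma$. It covers the other three preconditioners under corresponding threshold conditions.

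**Key words.** Helmholtz equation, substructuring, Schur complement, adaptive coarse spaces, field of values.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polygon or polyhedron, and let $k>0$. Time-harmonic waves in $\Omega$ with an absorbing boundary are modeled by

$$-\Delta u-k^2u=f\ \text{ in }\Omega,\qquad \partial_nu+\mathbf iku=g\ \text{ on }\partial\Omega .$$

The associated sesquilinear form is

$$b(u,v)=\int_\Omega(\nabla u\cdot\nabla\bar v-k^2u\bar v)\,dx+\mathbf ik\int_{\partial\Omega}u\bar v\,ds .$$

Its finite element matrix $B$ is difficult to treat by substructuring, because the subdomain Dirichlet problems can be singular.

Building on the NOSAS method for elliptic problems [8], Yu, Sarkis, Li, and Zhang [9] move the nearly resonant interior modes into the interface problem. They then approximate the interface matrix using local eigenvalue problems with a threshold $\eta$. Their main result [9, Theorems 4.6 and 4.7] concerns the resulting preconditioner $P_1^{-1}$. Let $\gamma$ be the discrete inf-sup constant in the energy norm $\|\cdot\|_{\mathcal H}$, suppose that $2\eta<\gamma$, and put $K=2\eta/(\gamma-2\eta)$. Then every finite element function $v$ satisfies

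$$\|(I-P_1^{-1}B)v\|_{\mathcal H}\le K\|v\|_{\mathcal H},\qquad \|P_1^{-1}Bv\|_{\mathcal H}\le(1+K)\|v\|_{\mathcal H}.\tag{1.1}$$

If also $K<1$, that is, $4\eta<\gamma$, then

$$|(v,P_1^{-1}Bv)_{\mathcal H}|\ge(1-K)\|v\|_{\mathcal H}^2.\tag{1.2}$$

The proof in [9], the only earlier one known to us, works on the interface. It transfers the inf-sup condition to the exact interface problem, and from there to the approximate one. It then splits $v$ into coarse and local components, follows each through the preconditioner, and carries the estimate back to the whole domain.

We avoid these steps by combining two known ideas. First, a substructuring preconditioner is a block factorization in which the Schur complement has been replaced. This view is classical for positive definite problems; see [2], [5], and [1, Section 2.3]. Second, the inverse of a nearby Helmholtz matrix is a good preconditioner. This has been analyzed for added absorption [3], for perturbed coefficients [4], and for both in terms of the discrete inf-sup constant [7].

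Our contribution is to observe that the first idea reduces the theorem of [9] to the second. We show that $P_1=B+E$, where $E$ is explicit and has norm at most $2\eta$ as a form on the energy space. For $u=P_1^{-1}Bv$ this gives

$$B(v-u)=Eu,\qquad\text{hence}\qquad \gamma\|v-u\|_{\mathcal H}\le2\eta\|u\|_{\mathcal H}.$$

When $2\eta<\gamma$, this inequality implies (1.1) and a stronger form of (1.2). All the preconditioners below are those of [9], but no result of that paper is used.

Section 2 fixes the notation, and Section 3 identifies the perturbation $E$. Section 4 proves the main theorem for $P_1^{-1}$ and its cheaper variant $P_2^{-1}$. Section 5 treats $P_3^{-1}$ and $P_4^{-1}$, which also approximate the imaginary part.

## 2. Discretization and Notation

Let $V_h\subset H^1(\Omega)$ be a complex finite element space with a real nodal basis and mesh size $h$. We identify functions with their nodal vectors. The matrices $B$ and $H$ are defined by

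$$v^*Bu=b(u,v),\qquad v^*Hu=(u,v)_{\mathcal H}:=\int_\Omega(\nabla u\cdot\nabla\bar v+k^2u\bar v)\,dx .$$

Partition $\Omega$ into nonoverlapping subdomains $\Omega_1,\dots,\Omega_N$, each a union of elements. Let $\Gamma_i$ consist of all nodes on $\partial\Omega_i$, including those on $\partial\Omega$. Let $I_i$ consist of the interior nodes of $\Omega_i$, and put $\Gamma=\bigcup_i\Gamma_i$. Write $v^{(i)}=(v_{\Gamma_i},v_{I_i})$. Restricting the integrals to $\Omega_i$ and $\partial\Omega_i\cap\partial\Omega$ gives, for $X\in\{B,H\}$,

$$v^*Xu=\sum_{i=1}^Nv^{(i)*}X^{(i)}u^{(i)},\qquad X^{(i)}=\begin{bmatrix}X^{(i)}_{\Gamma\Gamma}&X^{(i)}_{\Gamma I}\\ X^{(i)}_{I\Gamma}&X^{(i)}_{II}\end{bmatrix}=X^{(i)T}.\tag{2.1}$$

Every block except $B^{(i)}_{\Gamma\Gamma}$ is real. The matrix $H^{(i)}$ is positive definite and defines the local norm $\|\cdot\|_{\mathcal H,\Omega_i}$.

As in [9], we assume that the discrete problem is stable.

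**Assumption 2.1 (Discrete inf-sup condition).** *There is $\gamma>0$ such that*

$$\max_{0\ne v\in V_h}\frac{|v^*Bu|}{\|v\|_{\mathcal H}}\ge\gamma\|u\|_{\mathcal H}\qquad\text{for all }u\in V_h.\tag{2.2}$$

We also need one consequence of the spectral theorem. Let $A$ and $G$ be real symmetric matrices with $G$ positive definite, and write $\|x\|_G^2=x^*Gx$. If $x$ and $y$ lie in the complex span of the eigenvectors of $A\xi=\lambda G\xi$ with $|\lambda-1|\le\eta$, then

$$|y^*(A-G)x|\le\eta\|x\|_G\|y\|_G.\tag{2.3}$$

Indeed, on that span $G^{-1}A-I$ is $G$-self-adjoint with eigenvalues in $[-\eta,\eta]$.

## 3. Iterative Substructuring as a Perturbation of $B$

We recall the construction of [9, Section 3]. Fix $\beta>0$ and choose a real $H^{(i)}_{II}$-orthonormal eigenbasis for

$$B^{(i)}_{II}\phi=\mu H^{(i)}_{II}\phi .$$

The eigenvectors with $|\mu|<\beta$ form the columns of $Q_S^{(i)}$, and the others form $Q_L^{(i)}$. Empty blocks are omitted throughout. For $X\in\{B,H\}$ we have $Q_L^{(i)T}X^{(i)}_{II}Q_S^{(i)}=0$, and we set

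$$X_i=Q_L^{(i)T}X^{(i)}_{II}Q_L^{(i)},\qquad X_L^{(i)}=Q_L^{(i)}X_i^{-1}Q_L^{(i)T}.$$

The inverses exist because $H_i=I$ and $B_i$ is diagonal with entries of modulus at least $\beta$.

For $v\in V_h$, expand $v_{I_i}=Q_S^{(i)}\alpha_S^{(i)}+Q_L^{(i)}\alpha_L^{(i)}$. The global and local interface coordinates of $v$ are

$$Jv=(v_\Gamma,\alpha_S^{(1)},\dots,\alpha_S^{(N)}),\qquad J_iv=(v_{\Gamma_i},\alpha_S^{(i)})=R^{(i)}_{\Gamma,S}Jv,$$

where $R^{(i)}_{\Gamma,S}$ selects the coordinates belonging to $\Omega_i$. The matrices $J$ and $J_i$ are real, and $V_0=JV_h$ is the interface space. Eliminating $\alpha_L^{(i)}$ gives the local Schur complements

$$X_0^{(i)}=\begin{bmatrix}X^{(i)}_{\Gamma\Gamma}-X^{(i)}_{\Gamma I}X_L^{(i)}X^{(i)}_{I\Gamma}&X^{(i)}_{\Gamma I}Q_S^{(i)}\\ Q_S^{(i)T}X^{(i)}_{I\Gamma}&Q_S^{(i)T}X^{(i)}_{II}Q_S^{(i)}\end{bmatrix},$$

which assemble to $X_0=\sum_iR^{(i)T}_{\Gamma,S}X_0^{(i)}R^{(i)}_{\Gamma,S}$.

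The extension $R_0^T:V_0\to V_h$ keeps $v_\Gamma$ and assigns the values $Q_S^{(i)}\alpha_S^{(i)}-B_L^{(i)}B^{(i)}_{I\Gamma}v_{\Gamma_i}$ on $I_i$. For $i\ge1$, $R_i^T$ is extension by zero from $I_i$.

Each preconditioner of [9] changes $B_0^{(i)}$ by some matrix $E^{(i)}$ and keeps the local solves exact:

$$B_P=\sum_{i=1}^NR^{(i)T}_{\Gamma,S}\big(B_0^{(i)}+E^{(i)}\big)R^{(i)}_{\Gamma,S},\qquad P^{-1}=R_0^TB_P^{-1}R_0+\sum_{i=1}^NR_i^TB_L^{(i)}R_i.\tag{3.1}$$

(In the corresponding formulas of [9], $Q_L^{(i)}$ is printed as $Q_P^{(i)}$.) The next theorem holds for any choice of the $E^{(i)}$. Both parts come from the same completion of a square.

**Theorem 3.1.** *Let $E=\sum_iJ_i^TE^{(i)}J_i$.*

*(a) Each $H_0^{(i)}$ is positive definite, and $\|J_iv\|_{H_0^{(i)}}\le\|v\|_{\mathcal H,\Omega_i}$ for all $v\in V_h$.*

*(b) $B_P$ is invertible if and only if $B+E$ is invertible, and then $P^{-1}=(B+E)^{-1}$.*

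*Proof.* For $X\in\{B,H\}$, define the real matrix $L_i^X$ by

$$L_i^Xv=\alpha_L^{(i)}+X_i^{-1}Q_L^{(i)T}X^{(i)}_{I\Gamma}v_{\Gamma_i}.$$

Expanding both sides and using $Q_L^{(i)T}X^{(i)}_{II}Q_S^{(i)}=0$, we find

$$v^{(i)*}X^{(i)}u^{(i)}=(J_iv)^*X_0^{(i)}J_iu+(L_i^Xv)^*X_iL_i^Xu.\tag{3.2}$$

For $X=H$ and $u=v$, the last term is nonnegative. For any prescribed $J_iv$, a suitable $\alpha_L^{(i)}$ makes it vanish. This proves (a).

For $X=B$, summing (3.2) over $i$ and adding $E$ gives

$$B+E=W^T\operatorname{diag}(B_P,B_1,\dots,B_N)\,W,\qquad Wv=(Jv,L_1^Bv,\dots,L_N^Bv).\tag{3.3}$$

The matrix $W$ is square, and $v=R_0^TJv+\sum_iR_i^TQ_L^{(i)}L_i^Bv$ by the definition of $R_0^T$. Hence

$$W^{-1}=\big[R_0^T,\ R_1^TQ_L^{(1)},\ \dots,\ R_N^TQ_L^{(N)}\big].$$

Inverting (3.3) proves (b). $\square$

## 4. The NOSAS Preconditioners for $\Re B_0$

In this section we read off $E^{(i)}$ for the first two preconditioners and then prove the main theorem. Both preconditioners use real symmetric positive definite matrices $C_0^{(i)}$. In [9] these are block diagonal parts of $H_0^{(i)}$, but the block structure plays no role in the proof.

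### 4.1. Preconditioner $P_1^{-1}$

We describe the spectral selection of [9] for a general triple of real symmetric matrices $A,C,G$, with $G$ positive definite, and a threshold $\eta\in(0,1)$. Consider in turn

$$A\xi=\lambda G\xi,\qquad Z^TCZ\phi=\lambda Z^TGZ\phi.\tag{4.1}$$

Here the columns of $Z$ are a real basis for the span of the eigenvectors $\xi$ with $|\lambda-1|\le\eta$. Let $\Theta$ be the $G$-orthogonal projection onto the span of the vectors $Z\phi$ for which the second eigenvalue also satisfies $|\lambda-1|\le\eta$. The matrix $\Theta$ is real, and $I-\Theta$ projects onto the modes selected for the coarse problem. Define

$$\mathcal E_\eta(A,C,G)=\Theta^T(C-A)\Theta .$$

Write $C-A=(C-G)-(A-G)$ and apply (2.3) to each problem in (4.1). Since $\Theta$ does not increase the $G$-norm,

$$|y^*\mathcal E_\eta(A,C,G)x|\le2\eta\|\Theta x\|_G\|\Theta y\|_G\le2\eta\|x\|_G\|y\|_G.\tag{4.2}$$

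This is the local estimate for which the selection was designed, and it also appears in the proof of [9, Theorem 4.5].

The preconditioner $P_1^{-1}$ of [9, Section 4.1] is (3.1) with

$$E^{(i)}=\mathcal E_\eta\big(\Re B_0^{(i)},C_0^{(i)},H_0^{(i)}\big).$$

In the notation of that paper, $Z=Q_1^{(i)\perp}$ and $\Theta=I-\Pi^{(i)}_{Re}$.

### 4.2. Preconditioner $P_2^{-1}$

If $G=C$, the second problem in (4.1) is trivial and the term $C-G$ vanishes. Therefore

$$|y^*\mathcal E_\eta(A,C,C)x|\le\eta\|x\|_C\|y\|_C.\tag{4.3}$$

In this case $(I-\Theta)^TA\Theta=0$ by orthogonality of the eigenvectors, so

$$A+\mathcal E_\eta(A,C,C)=(I-\Theta)^TA(I-\Theta)+\Theta^TC\Theta .$$

The right-hand side is the approximation used in [9, Section 4.2]. Thus $P_2^{-1}$ is (3.1) with $E^{(i)}=\mathcal E_\eta(\Re B_0^{(i)},C_0^{(i)},C_0^{(i)})$. As in [9], let $C_{\max}$ be a constant with $C_0^{(i)}\le C_{\max}H_0^{(i)}$ for all $i$.

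### 4.3. Well-posedness and Convergence for Small $\eta$

We can now prove the main theorem. For $P=P_1$ it contains (1.1) and (1.2).

**Theorem 4.1.** *Let Assumption 2.1 hold. Let $P=P_1$ and $\varepsilon=2\eta$, or let $P=P_2$ and $\varepsilon=C_{\max}\eta$. Suppose that $\varepsilon<\gamma$, and put $K=\varepsilon/(\gamma-\varepsilon)$. Then $B_P$ is invertible, and for all $v\in V_h$,*

$$\|(I-P^{-1}B)v\|_{\mathcal H}\le K\|v\|_{\mathcal H},\qquad\|P^{-1}Bv\|_{\mathcal H}\le(1+K)\|v\|_{\mathcal H},\tag{4.4}$$

$$\Re(v,P^{-1}Bv)_{\mathcal H}\ge\frac{\gamma}{\gamma+\varepsilon}\|v\|_{\mathcal H}^2\ge(1-K)\|v\|_{\mathcal H}^2.\tag{4.5}$$

*Proof.* By (4.2) or (4.3), Theorem 3.1(a), and the Cauchy–Schwarz inequality,

$$|v^*Eu|\le\varepsilon\sum_{i=1}^N\|u\|_{\mathcal H,\Omega_i}\|v\|_{\mathcal H,\Omega_i}\le\varepsilon\|u\|_{\mathcal H}\|v\|_{\mathcal H}\qquad\text{for all }u,v\in V_h.\tag{4.6}$$

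Put $\theta=\varepsilon/\gamma<1$. Whenever $(B+E)u=Bv$, we have $B(v-u)=Eu$, so (2.2) and (4.6) give

$$\|v-u\|_{\mathcal H}\le\theta\|u\|_{\mathcal H}.\tag{4.7}$$

For $v=0$ this forces $u=0$, so $B+E$ is invertible. By Theorem 3.1(b), $B_P$ is invertible and (4.7) holds for every $v$ with $u=P^{-1}Bv$.

The triangle inequality now gives

$$\frac{\|v\|_{\mathcal H}}{1+\theta}\le\|u\|_{\mathcal H}\le\frac{\|v\|_{\mathcal H}}{1-\theta}.$$

Since $K=\theta/(1-\theta)$, the upper bound and (4.7) prove (4.4). Squaring (4.7) and using the lower bound, we obtain

$$2\Re(v,u)_{\mathcal H}\ge\|v\|_{\mathcal H}^2+(1-\theta^2)\|u\|_{\mathcal H}^2\ge\frac{2}{1+\theta}\|v\|_{\mathcal H}^2 .$$

This proves (4.5), because $1/(1+\theta)\ge1-\theta\ge1-K$. $\square$

Inequality (4.7) is a relative error bound of the same form as the one for perturbed coefficients in [4, Theorem 2.6]. It also gives a GMRES rate. The coarse inf-sup condition of [9, Theorem 4.5], which was not needed above, follows as a by-product.

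**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, the following hold.*

*(a) The residuals of GMRES, applied to a system with matrix $P^{-1}B$ in the inner product $(\cdot,\cdot)_{\mathcal H}$, satisfy $\|r_m\|_{\mathcal H}\le(\varepsilon/\gamma)^m\|r_0\|_{\mathcal H}$.*

*(b) The inf-sup constant of $B_P$ in the norm $\|\cdot\|_{H_0}$, denoted by $|||\cdot|||$ in [9], is at least $\gamma-\varepsilon$.*

*Proof.* (a) For $u=P^{-1}Bv$, expanding the squares and using (4.7) gives

$$\|v-(1-\theta^2)u\|_{\mathcal H}^2-\theta^2\|v\|_{\mathcal H}^2=(1-\theta^2)\big(\|v-u\|_{\mathcal H}^2-\theta^2\|u\|_{\mathcal H}^2\big)\le0 .$$

Thus $I-(1-\theta^2)P^{-1}B$ has norm at most $\theta$. GMRES minimizes $\|p(P^{-1}B)r_0\|_{\mathcal H}$ over polynomials of degree at most $m$ with $p(0)=1$. As is standard [6], we take a power of a linear polynomial, here $p(z)=(1-(1-\theta^2)z)^m$.

(b) Let $0\ne u_0\in V_0$ and $u=R_0^Tu_0$, so that $Wu=(u_0,0,\dots,0)$. Let $v$ attain the maximum in (2.2). By (3.3) and (4.6),

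$$|(Jv)^*B_Pu_0|=|v^*(B+E)u|\ge(\gamma-\varepsilon)\|u\|_{\mathcal H}\|v\|_{\mathcal H}>0 .$$

In particular $Jv\ne0$. Squaring and summing the bounds of Theorem 3.1(a) gives $\|u\|_{\mathcal H}\ge\|u_0\|_{H_0}$ and $\|v\|_{\mathcal H}\ge\|Jv\|_{H_0}$, which proves the claim. $\square$

*Remark 4.3.* Working in $V_h$ also avoids a delicate step. The proof of [9, Theorem 4.6] requires a bound on $\|R_0^Tw_0\|_{\mathcal H}$ for an interface error $w_0$. The interface inf-sup conditions, as stated there, control only the smaller quantity $\|w_0\|_{H_0}$. To justify that step, one must return to a stronger intermediate inequality in the proof of [9, Theorem 3.2]. In (4.7) the error is measured in the required norm from the start.

## 5. The NOSAS Preconditioners for $\Re B_0$ and $\Im B_0$

The proofs in Section 4.3 use the choice of $E^{(i)}$ only through (4.6). For the remaining two preconditioners it is therefore enough to check that bound.

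Let $\Sigma_i$ be the set of nodes on $\partial\Omega_i\cap\partial\Omega$, and let $R_\Sigma^{(i)}$ restrict local interface vectors to $\Sigma_i$. Then $\Im B_0^{(i)}=R_\Sigma^{(i)T}M^{(i)}R_\Sigma^{(i)}$, where $M^{(i)}$ is $k$ times the boundary mass matrix. Let $C^{(i)}_{\rm Diag}$ be the diagonal or block diagonal part of $M^{(i)}$.

Let $S^{(i)}$ be the Schur complement of $H^{(i)}$ onto $\Sigma_i$. Completing the square as in Theorem 3.1(a) shows that $S^{(i)}$ is positive definite and

$$\|R_\Sigma^{(i)}J_iv\|_{S^{(i)}}=\|v_{\Sigma_i}\|_{S^{(i)}}\le\|v\|_{\mathcal H,\Omega_i}.\tag{5.1}$$

For thresholds $\eta_{Re},\eta_{Im}\in(0,1)$, the preconditioners of [9, Section 5] are (3.1) with

$$E^{(i)}=\mathcal E_{\eta_{Re}}\big(\Re B_0^{(i)},C_0^{(i)},G_{Re}^{(i)}\big)+\mathbf i\,R_\Sigma^{(i)T}\,\mathcal E_{\eta_{Im}}\big(M^{(i)},C^{(i)}_{\rm Diag},G_{Im}^{(i)}\big)\,R_\Sigma^{(i)}\tag{5.2}$$

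and the following choices. The last column defines $\varepsilon$.

| $P$ | $G_{Re}^{(i)}$ | $G_{Im}^{(i)}$ | $\varepsilon$ |
|---|---|---|---|
| $P_3$ | $H_0^{(i)}$ | $hkS^{(i)}$ | $2\eta_{Re}+2hk\eta_{Im}$ |
| $P_4$ | $C_0^{(i)}$ | $C^{(i)}_{\rm Diag}$ | $C_{\max}(\eta_{Re}+hk\eta_{Im})$ |

For $P_4$ we assume that $C^{(i)}_{\rm Diag}$ is positive definite, as its eigenvalue problem requires. We also take $C_{\max}$ large enough that $C_0^{(i)}\le C_{\max}H_0^{(i)}$ and $C^{(i)}_{\rm Diag}\le C_{\max}hkS^{(i)}$ for all $i$.

**Theorem 5.1.** *Let Assumption 2.1 hold, and let $P\in\{P_3,P_4\}$ and $\varepsilon$ be as just described. If $\varepsilon<\gamma$, then all conclusions of Theorem 4.1 and Corollary 4.2 hold.*

*Proof.* Apply (4.2) to both terms of (5.2) for $P_3$, and apply (4.3) for $P_4$. With $c=2$ or $c=C_{\max}$, respectively, this gives

$$|(J_iv)^*E^{(i)}J_iu|\le c\,\eta_{Re}\|J_iu\|_{H_0^{(i)}}\|J_iv\|_{H_0^{(i)}}+c\,hk\,\eta_{Im}\|u_{\Sigma_i}\|_{S^{(i)}}\|v_{\Sigma_i}\|_{S^{(i)}} .$$

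By Theorem 3.1(a) and (5.1), the right-hand side is at most $\varepsilon\|u\|_{\mathcal H,\Omega_i}\|v\|_{\mathcal H,\Omega_i}$. Summing over $i$ proves (4.6). $\square$

*Remark 5.2.* The case $P=P_3$ contains [9, Theorems 5.2 and 5.3]. The results for $P_2$ and $P_4$ correspond to remarks in [9] and are expressed in terms of $C_{\max}$, whose size we do not estimate.

## 6. Conclusion

The convergence theorem of [9] follows from a completion of the square, a local spectral estimate, and one application of the discrete inf-sup condition. For $P_1^{-1}$, under Assumption 2.1 and $2\eta<\gamma$, this approach has three advantages:

1. It needs no inf-sup condition for either interface problem and no separate analysis of coarse and local error components.
2. Well-posedness, the error bound, and both bounds on the preconditioned matrix come from the single inequality (4.7).
3. It gives the lower bound $\gamma/(\gamma+2\eta)>1/2$ and the energy-norm GMRES rate $2\eta/\gamma$ throughout this range.

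Like the original analysis, ours requires thresholds that are small relative to $\gamma$, and it does not bound the number of selected eigenvectors. It does not explain the good performance reported in [9] for larger thresholds.
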